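# Exact Utility-Privacy Trade-offs in Decentralized Detection with Robust Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sensor network whose fusion center must detect a public hypothesis while every private hypothesis in an uncertainty set retains $\epsilon$-information privacy. Sun and Tay bounded the optimal error for contamination uncertainty sets, and found a most favorable hypothesis (MFH) for a relaxation of the problem. We solve the unrelaxed problem for all budgets below an explicit threshold. The minimum Bayes error is exactly $\frac12-\frac{\kappa}{2}\tanh(\epsilon/2)$, where $\kappa$ is computed from single-sensor marginals, and every optimal design silences all sensors but one. The number of sensors and the dependence among their observations are arbitrary, and the threshold cannot be enlarged by more than an absolute constant factor. One sensor is also optimal at small budgets when each sensor has its own convex uncertainty classes, such as those generated by 2-alternating capacities. For a single sensor and every budget, we show that two MFHs, chosen independently of the privacy mapping, determine the optimal error, whereas one may not.

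## I. Introduction

Measurements collected for one purpose often reveal something else. Motion sensors installed to detect intruders, for instance, also record the habits of the residents. If the service provider is not trusted, each device has to randomize its readings before transmitting them. The user can seldom describe exactly what must be concealed, so the protection should extend to a whole family of related secrets.

Sun and Tay [1] formulated this as a decentralized detection problem. Sensor $t$ observes $X_t$ and sends a randomized message $Z_t$ to a fusion center, which tests a public hypothesis $H$. Information privacy [2] is required for all hypotheses whose observation distributions are $\delta$-contaminations of those of a nominal private hypothesis $G^\circ$. The problem is nonconvex, and it is NP-hard even without the privacy requirement [3].

The MFH theorem [1, Theorem 2] fixes the privacy mapping and enlarges the uncertainty set by contaminating the messages instead of the observations. It shows that the smallest average error over the enlarged set is $1-\delta$ times the nominal one. This yields a sufficient condition for privacy, but no mapping satisfies that condition when $\epsilon\le2\delta$ (see Section V-B). In this paper we keep the original constraint, find hypotheses that are most favorable for it, and determine the optimal error and mappings in the high privacy regime.

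### A. Related Work

Least favorable distributions were constructed for contamination classes in [4] and for 2-alternating capacities in [5]. They were applied to networks with one class per sensor in [6]. These works look for the distributions that are hardest to distinguish. Privacy concerns those that are easiest to distinguish, and its extension to capacities was left open in [1, Remark 1].

Robust information privacy is an instance of Pufferfish privacy [7]. The papers [8], [9] design mechanisms for closely related constraints by robust optimization, and our Proposition 1 is an elementary variant of the linear conditions in [8, Theorem 11]. Uncertain data distributions are also treated in [10], [11]. Under $\epsilon$-local differential privacy, the optimal mechanism multiplies total variation distance by $\tanh(\epsilon/2)$ [12]. The paper [13] finds optimal mechanisms for all $f$-divergences, and [14] gives contraction bounds under pointwise maximal leakage. These optimality results concern one mechanism that sees the whole record. We optimize over products of local mechanisms that share one privacy constraint. The impossibility result of [15] concerns product mechanisms, but under a different, asymptotic security requirement.

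It is known in private mean estimation that reporting one sampled attribute can be better than dividing a small budget among all attributes [16]. Our results give an exact counterpart in detection, against all competing local mappings. The proofs use the standard orthogonal expansion on a product space [17]. They are similar in spirit to the Friedgut–Kalai–Naor theorem [18], although they do not use it.

### B. Our Contributions

1. For one sensor, arbitrary compact convex classes and every $\epsilon>0$, we show that the uncertainty set can be replaced by two hypotheses without changing the optimal error. The number two is best possible (Theorem 1).
2. For the network problem of [1], we give the optimal error and an optimal mapping in closed form below an explicit budget threshold (Theorem 2). The threshold is sharp up to a factor of 40 (Proposition 3).
3. We solve the network problem at small budgets for general per-sensor classes, including capacity classes with nonempty interior (Theorem 3).

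Section II states the model. Section III develops the MFHs, and Section IV gives the optimal privacy mappings. Section V contains examples and comparisons, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* For a signed measure $P$ and a function $u$ on a finite set, we write $Pu=\sum_xP(x)u(x)$, $\|P\|_{TV}=\frac12\sum_x|P(x)|$ and $\operatorname{osc}u=\max u-\min u$. The set of probability mass functions (pmfs) on the alphabet at hand is $\mathcal S$. A subscript $t$ on a measure on $\mathcal X^s$, or on a class of such measures, denotes the $t$-th marginal. The $j$-th elementary symmetric polynomial is $e_j$, so $e_2(y)=\sum_{t<t'}y_ty_{t'}$. Throughout, $\epsilon>0$ and
$$\tau=\tanh(\epsilon/2).$$

## II. Problem Formulation

There are $s$ sensors with observations $X=(X_1,\dots,X_s)\in\mathcal X^s$, where $2\le|\mathcal X|<\infty$. No independence is assumed. A privacy mapping is a product $Q(\mathbf z\mid\mathbf x)=\prod_tq_t(z_t\mid x_t)$ of channels with arbitrary finite output alphabets. The functions $Q(\mathbf z\mid\cdot)$ are its *columns*. Sensor $t$ is *silent* if $q_t(\cdot\mid x)$ does not depend on $x$.

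As in [1, Theorem 1], $H$ is uniform on $\{0,1\}$. Put $h=p_{X\mid H}(\cdot\mid1)-p_{X\mid H}(\cdot\mid0)$ and $T=\|h\|_{TV}$, and assume $T>0$. The Bayes error of the fusion center is $(1-A(Q))/2$, where
$$A(Q)=\frac12\sum_{\mathbf z}|hQ(\mathbf z\mid\cdot)|\tag{1}$$
is the *advantage* of $Q$.

### A. Uncertainty Set

Let $\mathcal P_0,\mathcal P_1$ be nonempty compact convex sets of pmfs on $\mathcal X^s$. The uncertainty set $\mathcal G$ consists of all binary $G$ with positive prior probabilities and with $p_{X\mid G}(\cdot\mid g)\in\mathcal P_g$ for $g=0,1$.

The *contamination model* of [1] is
$$\mathcal P_g=(1-\delta)P_g^\circ+\delta\mathcal S,\qquad0<\delta<1,\tag{2}$$
where $P_g^\circ=p_{X\mid G^\circ}(\cdot\mid g)$ has full support. In this model we write $d=P_1^\circ-P_0^\circ$ and $\bar P=(P_0^\circ+P_1^\circ)/2$.

For general classes we use the following assumptions where indicated.

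**(A1)** For each $g$ and each choice of $P_t\in\mathcal P_{g,t}$, $t=1,\dots,s$, some member of $\mathcal P_g$ has these marginals.

**(A2)** There are $\delta\in(0,1)$ and pmfs $N_{g,t}$ such that $\mathcal P_{g,t}\supseteq(1-\delta)N_{g,t}+\delta\mathcal S$ for all $g,t$.

*Remark 1.* Model (2) satisfies both assumptions; for (A1), use a product contamination. Now suppose instead that sensor $t$ has the classes $\{P:P(E)\le v_{g,t}(E)\text{ for all }E\}$, where the $v_{g,t}$ are 2-alternating capacities. Then (A1) holds if $\mathcal P_g$ consists of all joint laws with such marginals, or is the convex hull of the product laws. Assumption (A2) holds for some $\delta$ whenever these classes have nonempty interior in $\mathcal S$. For total variation balls, $\delta$ can be taken to be the radius.

### B. Information Privacy and the Optimization Problem

**Definition 1** ([2]). A hypothesis $G$ has $\epsilon$-information privacy if, for $g=0,1$ and all $\mathbf z$ of positive probability,
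$$e^{-\epsilon}\le p_{G\mid Z}(g\mid\mathbf z)/p_G(g)\le e^\epsilon.\tag{3}$$

The prior of $G\in\mathcal G$ is unrestricted, so we identify a hypothesis with its pair $(P_0,P_1)$ of conditional distributions. A mapping *protects* this hypothesis if (3) holds for every positive prior. The problem of [1] is to find
$$V(\epsilon)=\sup\{A(Q):Q\text{ protects every hypothesis in }\mathcal G\}.\tag{4}$$
The optimal Bayes error is $(1-V(\epsilon))/2$. We write $V_t(\epsilon)$ for the same supremum when all sensors other than $t$ are silent. It is the value of the one-sensor problem with data $(h_t,\mathcal P_{0,t},\mathcal P_{1,t})$.

**Proposition 1.** *A mapping protects $(P_0,P_1)$ if and only if each of its columns $u$ satisfies*
$$|P_1u-P_0u|\le\tau(P_0u+P_1u).\tag{5}$$
*In model (2), it protects $\mathcal G$ if and only if each column satisfies*
$$(1-\delta)|du|+\delta\operatorname{osc}u\le\tau\big[2(1-\delta)\bar Pu+\delta(\max u+\min u)\big].\tag{6}$$

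*Proof.* Inequality (5) says that $(1-\tau)P_gu\le(1+\tau)P_{1-g}u$, or equivalently $P_gu\le e^\epsilon P_{1-g}u$, for both $g$. If $P_0u=P_1u=0$, there is nothing to check. If exactly one of them vanishes, both (3) and (5) fail. Otherwise the ratio in (3) is $P_gu/(p_G(0)P_0u+p_G(1)P_1u)$. It lies between $1$ and $P_gu/P_{1-g}u$, and tends to the latter as $p_G(g)\to0$. This proves the first claim.

In model (2), the inequality for $g$ is tightest when the contamination of $P_g$ is at a maximizer of $u$ and that of $P_{1-g}$ is at a minimizer. This gives (6). ∎

Condition (5) is preserved by nonnegative linear combinations of columns. Hence post-processing preserves protection.

## III. Most Favorable Hypotheses

This section treats one reporting sensor. It also covers a trusted curator, which is one sensor with alphabet $\mathcal X^s$.

### A. Reduction to Two Hypotheses

**Definition 2.** A family of hypotheses in $\mathcal G$ is *most favorable* at budget $\epsilon$ if the largest advantage among all mappings that protect this family equals $V(\epsilon)$.

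Unlike the MFH of [1], such a family is chosen before the mapping. It plays the role of a least favorable pair in minimax testing: every solution of (4) is also optimal against the family alone. The converse is not required.

**Theorem 1.** *Let $s=1$, and let $\mathcal P_0,\mathcal P_1$ be any nonempty compact convex classes. For every $\epsilon>0$, the value $V(\epsilon)$ is attained by a binary mapping, and there is a most favorable family with at most two members. A most favorable family with one member need not exist, even in model (2).*

*Proof.* See Appendix A. ∎

The proof shows that $V(\epsilon)$ is the maximum of $hu$ over all $u\in[0,1]^{\mathcal X}$ such that $u$ and $1-u$ satisfy (5) throughout $\mathcal P_0\times\mathcal P_1$. Capacity classes are polytopes, so for them this is a linear program.

### B. Explicit Construction

Assume (A2), and let $\mathcal D_t=\mathcal P_{1,t}-\mathcal P_{0,t}$. Define
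$$\sigma_t(\phi)=\max_{\nu\in\mathcal D_t}|\nu\phi|,\qquad\kappa_t=\max_{\operatorname{osc}\phi>0}\frac{h_t\phi}{\sigma_t(\phi)},\qquad\kappa=\max_t\kappa_t.\tag{7}$$
Placing contaminations at the extreme points of $\phi$ shows that $\sigma_t(\phi)\ge\delta\operatorname{osc}\phi$. Also $\sigma_t(\phi)\le\operatorname{osc}\phi$. Therefore
$$\|h_t\|_{TV}\le\kappa_t\le\|h_t\|_{TV}/\delta\le T/\delta.\tag{8}$$
The function $\sigma_t$ is the support function of $\operatorname{conv}(\mathcal D_t\cup-\mathcal D_t)$. Hence $\kappa_t$ is the smallest nonnegative number for which we can write
$$h_t=\kappa_t\big(\mu\nu-(1-\mu)\nu'\big),\qquad\mu\in[0,1],\quad\nu,\nu'\in\mathcal D_t.\tag{9}$$
In model (2), we have $\sigma_t(\phi)=(1-\delta)|d_t\phi|+\delta\operatorname{osc}\phi$, and (9) becomes
$$h_t=\kappa_t\big(\lambda_t(1-\delta)d_t+\delta(f_{1,t}-f_{0,t})\big),\qquad|\lambda_t|\le1,\quad f_{0,t},f_{1,t}\in\mathcal S.\tag{10}$$
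The differences of two pmfs are exactly the signed measures of total mass zero and total variation norm at most one. In this model, therefore,
$$\kappa_t=\min_{\lambda\in\mathbb R}\max\left\{\frac{|\lambda|}{1-\delta},\ \frac{\|h_t-\lambda d_t\|_{TV}}{\delta}\right\}.\tag{11}$$

**Proposition 2.** *Under (A2),*
$$\frac{\kappa_t\tau}{1+\tau/\delta}\le V_t(\epsilon)\le\kappa_t\tau.\tag{12}$$
*In model (2) with $\tau\le\delta/2$, the upper bound is attained by*
$$q_t(\pm1\mid x)=\tfrac12\pm\tau\phi(x),\tag{13}$$
*where $\phi$ is a maximizer in (7), scaled and shifted so that $\sigma_t(\phi)=1$ and $2(1-\delta)\bar P_t\phi+\delta(\max\phi+\min\phi)=0$. In this case the two hypotheses with contaminations $(f_{0,t},f_{1,t})$ and $(f_{1,t},f_{0,t})$ from (10) are most favorable for sensor $t$.*

*Proof.* By Theorem 1, it suffices to consider mappings with columns $u$ and $1-u$. Adding (5) for these two columns gives $\sigma_t(u)\le\tau$. Hence $|h_tu|\le\kappa_t\tau$.

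For the lower bound, take a maximizer $\phi$ with $\sigma_t(\phi)=1$ and $\max\phi=-\min\phi$, so that $|\phi|\le1/(2\delta)$. Put $\tau'=\tau/(1+\tau/\delta)$. The columns $\frac12\pm\tau'\phi$ are at least $(1-\tau'/\delta)/2>0$. They satisfy (5) because $\tau'=\tau(1-\tau'/\delta)$, and their advantage is $\kappa_t\tau'$.

With the normalization in (13), we have $\min\phi\le0\le\max\phi$, so $|\phi|\le1/\delta$ and (13) is a channel. For either column, both sides of (6) equal $\tau$. The advantage is $\kappa_t\tau$.

Finally, the two stated hypotheses have $P_1-P_0=\nu^\pm=(1-\delta)d_t\pm\delta(f_{1,t}-f_{0,t})$. By (10), $h_t=\kappa_t(\frac{1+\lambda_t}{2}\nu^+-\frac{1-\lambda_t}{2}\nu^-)$. A binary mapping that protects both has $|\nu^\pm u|\le\tau$, so its advantage is at most $\kappa_t\tau$. Larger output alphabets reduce to this case by merging outputs, as in Appendix A. ∎

## IV. Optimal Privacy Mappings

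We now allow all $s$ sensors to report.

### A. Contamination Classes

**Theorem 2.** *Consider model (2) with any number of sensors, and let $\kappa=\max_t\kappa_t$ with $\kappa_t$ given by (11). If*
$$\tanh(\epsilon/2)\le\frac{\delta^2\kappa}{10\,T},\tag{14}$$
*then the minimum Bayes error over all mappings that protect $\mathcal G$ is*
$$\frac12-\frac\kappa2\tanh\frac\epsilon2.\tag{15}$$
*It is attained by using (13) at one sensor with $\kappa_t=\kappa$ and silencing the others. Every optimal mapping has exactly one sensor that is not silent.*

*Proof.* See Appendices B and C. ∎

Since $T\le1$, condition (14) holds whenever $\epsilon\le\delta^2\kappa/5$, regardless of $s$ and $|\mathcal X|$. In the range (14), the whole network performs exactly as well as its best sensor does against the two hypotheses of Proposition 2.

The reason is that a contaminating distribution can push all sensors in an unfavorable direction at once. Their privacy costs therefore add linearly, while their contributions to the advantage add at most in quadrature. The proof shows that this gap outweighs everything that dependence among the observations can contribute.

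*Remark 2.* In [1], the message alphabet $\mathcal Z$ is fixed and $\sum_xq_t(z\mid x)\ge\Delta$ is imposed for a small constant $\Delta$. Theorem 2 is unchanged if $|\mathcal Z|\ge2$ and $\Delta\le|\mathcal X|/(2|\mathcal Z|)$. Indeed, by (8) and (14), the entries of (13) are at least $0.4$. Divide $\mathcal Z$ into two groups of size at most $2|\mathcal Z|/3$, spread each output uniformly over its group, and let the silent sensors send uniform messages.

### B. General Uncertainty Classes

**Theorem 3.** *Assume (A1) and (A2), and let $\kappa$ be given by (7). If*
$$\tanh(\epsilon/2)\le\frac{\delta^2}{100}\min\Big\{1,\frac\kappa T\Big\},\tag{16}$$
*then $V(\epsilon)=\max_tV_t(\epsilon)$. Every optimal mapping has exactly one sensor that is not silent.*

*Proof.* See Appendices B and D. ∎

By Theorem 1, the optimal error is again determined by one sensor and two hypotheses. For the capacity classes of Remark 1, it is found by solving $s$ separate linear programs.

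## V. Examples and Comparisons

### A. The Budget Threshold

The constant $1/10$ in (14) cannot be replaced by any constant larger than $4$.

**Proposition 3.** *For every $\delta\in(0,1)$ and $\omega\in(0,1/8)$, there is a two-sensor instance of model (2) with $T=1/2$ and $\kappa=\omega/\delta$ such that $V(\epsilon)>\kappa\tau\ge\max_tV_t(\epsilon)$ on the nonempty range*
$$4\delta^2\kappa/T<\tau\le\delta.$$

*Proof.* Let $\mathcal X=\{-1,1\}$, let $P_0^\circ$ and $P_1^\circ$ be uniform, and let
$$p_{X\mid H}(\mathbf x\mid j)=\tfrac14\big[1+(2j-1)(\omega x_1+\tfrac12x_1x_2)\big].$$
Then $T=1/2$, $d=0$, $\|h_1\|_{TV}=\omega$ and $h_2=0$, so $\kappa=\omega/\delta$.

Let both sensors use $q(z\mid x)=(1+\eta zx)/2$ for $z=\pm1$, with $\eta=\tau/(2\delta)$. After multiplication by 4, condition (6) reads $4\eta\delta\le2\tau(1+\delta\eta^2)$, which holds. We have $hQ(\mathbf z\mid\cdot)=(2\omega\eta z_1+\eta^2z_1z_2)/4$, and so
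$$A(Q)=\max\{\omega\eta,\eta^2/2\}\ge\tau^2/(8\delta^2).$$
This exceeds $\kappa\tau$ when $\tau>8\omega\delta=4\delta^2\kappa/T$. ∎

Condition (14) excludes all budgets only when $\kappa=0$, that is, when no single observation depends on $H$. The order of the optimum can still be determined.

**Proposition 4.** *In model (2), let $k$ be the smallest number of sensors whose joint observation depends on $H$. Then $V(\epsilon)=\Theta(\epsilon^k)$ as $\epsilon\to0$.*

*Proof.* We use the notation of Appendix B. All terms of $hU$ that involve fewer than $k$ sensors vanish, so $|hU|\le2T\,e_k(o)\prod_t(1+o_t)$. The bounds (21) require only $\tau\le\delta/10$, and give
$$V(\epsilon)\le\frac{5T}{4\,k!}\Big(\frac{5\tau}{2\delta}\Big)^k.$$

Conversely, product functions span all functions on $\mathcal X^k$. Hence there are a set $S$ of $k$ sensors and functions $\phi_t:\mathcal X\to[-1,1]$ with $c=h\prod_{t\in S}\phi_t>0$. For $t\in S$, use $q_t(\pm1\mid x)=(1\pm\eta\phi_t(x))/2$ with $\eta=\tanh(\epsilon/(2k))$, and silence the other sensors. Every column has $\max u\le e^\epsilon\min u$, so (5) holds. The test based on $\prod_{t\in S}Z_t$ has advantage $c\eta^k/2$. ∎

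### B. Comparisons

*The MFH theorem of [1].* Fix $Q$ in model (2). Minimizing first over the contaminations and then over the decision region $\Gamma$ shows that the smallest average of Type I and Type II errors over $\mathcal G$ is
$$\tfrac12\min_\Gamma\big[1-(1-\delta)\,dQ(\Gamma\mid\cdot)-\delta\operatorname{osc}Q(\Gamma\mid\cdot)\big].$$
The value in [1, Theorem 2] results from replacing the oscillation by 1. For a protecting mapping, however, adding (6) for $\Gamma$ and its complement shows that the oscillation is at most $\tau/\delta$.

The resulting relaxation in [1] requires the optimal nominal average error to be at least
$$\frac{1-(1-e^{-\epsilon})(1-\delta)\alpha\Delta}{2(1-\delta)},$$
where $\alpha\le|\mathcal X|^{-s}$ is a lower bound on the nominal probabilities and $\Delta\le|\mathcal X|/|\mathcal Z|$. That error never exceeds $1/2$, and $\alpha\Delta\le1/2$ when $|\mathcal Z|\ge2$. Feasibility therefore requires $\epsilon>2\delta$. The relaxation is infeasible throughout the range (14), where Theorem 2 gives the exact optimum.

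*The error bounds of [1].* The lower error bound in [1, Theorem 1] states that $V(\epsilon)\le\sqrt{2(I(H;X\mid G^\circ)+\epsilon)}$. This does not tend to zero with $\epsilon$ unless $I(H;X\mid G^\circ)=0$. The upper error bound would imply $V(\epsilon)\ge\tau T$, because its constants $m_G$ are at most $1+e^\epsilon$. Theorem 2 shows that this fails for small $\epsilon$ whenever $0<\kappa<T$, for example in Proposition 3 with $\omega<\delta/2$. The channel used to derive that bound need not be a product of local mappings. In the range (14), the equality (15) replaces both bounds.

## VI. Conclusion

For one sensor, robust information privacy over any compact convex classes reduces exactly to two most favorable hypotheses, at every budget. For networks with contamination or per-sensor classes, the optimal design below an explicit budget uses one sensor. In the contamination model, the optimal error has a closed form and the threshold has the best possible order.

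Our network results do not determine the optimum above the thresholds, where several sensors can do strictly better. They also leave open capacity classes on $\mathcal X^s$ that violate (A1), and nonuniform priors for $H$.

## Appendix A: Proof of Theorem 1

Merge the outputs of a mapping into two groups according to the sign of $hQ(z\mid\cdot)$. This preserves the advantage and the protection of any family. It therefore suffices to maximize $hu$ over mappings with columns $u$ and $1-u$, where $u\in[0,1]^{\mathcal X}$.

Let $\mathcal K_g=\mathcal P_g\times\mathcal P_{1-g}$. For $K=(P,P')\in\mathcal K_g$, define
$$c(u,K)=(1-\tau)Pu-(1+\tau)P'u,\qquad c'(u,K)=(1-\tau)P'(1-u)-(1+\tau)P(1-u).$$
By Proposition 1, the mapping protects $\mathcal G$ exactly when the four convex functions $\max_{K\in\mathcal K_g}c(u,K)$ and $\max_{K\in\mathcal K_g}c'(u,K)$, $g=0,1$, are nonpositive. All four equal $-\tau<0$ at $u\equiv1/2$. By Slater's condition [19, Section 28], there are multipliers $\alpha_g,\alpha_g'\ge0$ such that
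$$V(\epsilon)=\max_u\Big[hu-\sum_g\Big(\alpha_g\max_{K\in\mathcal K_g}c(u,K)+\alpha_g'\max_{K\in\mathcal K_g}c'(u,K)\Big)\Big].$$
Both $c$ and $c'$ increase with $Pu$ and decrease with $P'u$. For fixed $u$ and $g$, the same $K$ therefore maximizes both. Thus
$$V(\epsilon)=\max_u\ \min_{K_0\in\mathcal K_0,\,K_1\in\mathcal K_1}\Big[hu-\sum_g\big(\alpha_gc(u,K_g)+\alpha_g'c'(u,K_g)\big)\Big].$$
The bracket is affine in $u$ and affine in $(K_0,K_1)$, and both domains are compact and convex. By the minimax theorem [19, Section 37], there are $K_0^*,K_1^*$ for which the bracket is at most $V(\epsilon)$ for every $u$.

If a binary mapping protects the two hypotheses defined by $K_0^*$ and $K_1^*$, then all four terms $c,c'$ are nonpositive, and so $hu\le V(\epsilon)$. An optimal mapping for (4) protects both and attains this value. Hence the two hypotheses are most favorable.

For the last claim, let the sensor observe $(y_1,y_2)\in\{-1,1\}^2$. Take $\delta=1/5$ and
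$$P_g^\circ(y)=\tfrac14\big[1+(g-\tfrac12)y_2\big],\qquad p_{X\mid H}(y\mid j)=\tfrac14\big[1+(j-\tfrac12)y_1\big].$$
For any one hypothesis in $\mathcal G$, the difference $\nu=P_1-P_0$ satisfies $\nu y_2\ge\frac45-\frac25=\frac25$ and $|\nu y_1|\le\frac25$. Put $\xi=\nu y_1/\nu y_2\in[-1,1]$ and $u=\frac12+\frac14(y_1-\xi y_2)$. Then $u\in[0,1]^{\mathcal X}$, $\nu u=0$ and $hu=1/4$. This mapping protects the chosen hypothesis at every budget.

On the other hand, adding (6) for $u$ and $1-u$ shows that any binary mapping protecting $\mathcal G$ has $\operatorname{osc}u\le\tau/\delta$. Hence $V(\epsilon)\le T\tau/\delta=5\tau/2$, which is less than $1/4$ when $\tau<1/10$. ∎

## Appendix B: Expansion of a Product Mapping

Let $Q$ protect $\mathcal G$, and discard all letters $z$ with $q_t(z\mid\cdot)\equiv0$. Choose pmfs $\pi_t$ of full support on $\mathcal X$, and let $r_t(z)=\pi_tq_t(z\mid\cdot)>0$. From now on, $\mathbb E$ refers to *independent* variables $Z_t\sim r_t$. Define the random functions
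$$w_t(x)=\frac{q_t(Z_t\mid x)}{r_t(Z_t)}-1,\qquad U(\mathbf x)=\prod_t(1+w_t(x_t))=1+\sum_tw_t(x_t)+\rho(\mathbf x).\tag{17}$$
Every realization of $U$ is a positive multiple of a column of $Q$, and so satisfies (5).

Let $o_t=\operatorname{osc}w_t$ and $b_t=\mathbb Eo_t$. Sensor $t$ is silent exactly when $b_t=0$. By construction,
$$\mathbb Ew_t(x)=0,\qquad\pi_tw_t=0,\qquad-1\le\min w_t\le0\le\max w_t,\qquad|w_t|\le o_t.\tag{18}$$
For nonnegative arguments, $e_j\le e_2e_{j-2}$. Hence
$$\max|\rho|\le\sum_{j\ge2}e_j(o)\le e_2(o)\prod_t(1+o_t).\tag{19}$$
The variables $Y_t=h_tw_t$ are independent with mean zero. Since $h$ has total mass zero, (1) gives
$$2A(Q)=\mathbb E|hU|\le\mathbb E\Big|\sum_tY_t\Big|+2T\,\mathbb E\max|\rho|.\tag{20}$$

## Appendix C: Proof of Theorem 2

By (8) and (14), $\tau\le\delta/10$. Proposition 2 shows that the advantage $\kappa\tau$ is attainable. For the converse, let $Q$ protect $\mathcal G$. Take the representations (10), put $F_t=(f_{0,t}+f_{1,t})/2$, and apply Appendix B with
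$$\pi_t=(1-\delta)\bar P_t+\delta F_t.$$

*Step 1: the total oscillation is small.* From (6), $\delta\operatorname{osc}U\le2\tau\max U$. Hence $\min U\ge(1-2\tau/\delta)\max U>0$. By (18),
$$\frac{\max U}{\min U}=\prod_t\frac{1+\max w_t}{1+\min w_t}\ge\prod_t(1+o_t)\ge1+\sum_to_t.$$
It follows that
$$\prod_t(1+o_t)\le\frac54,\qquad\sum_to_t\le\frac{5\tau}{2\delta}\le\frac14.\tag{21}$$
In particular, $e_2(o)\le\frac12(\sum_to_t)^2\le5\tau/(16\delta)$, and $\max|\rho|\le\frac54e_2(o)$ by (19).

*Step 2: the privacy costs add.* Define $D=(1-\delta)dU$, $D_t=(1-\delta)d_tw_t$ and
$$W_t=\delta\big[(1-\tau)(\max w_t-F_tw_t)+(1+\tau)(F_tw_t-\min w_t)\big].$$
The number $F_tw_t$ is the midpoint of $f_{0,t}w_t$ and $f_{1,t}w_t$, both of which lie in $[\min w_t,\max w_t]$. Therefore
$$W_t\ge\delta|(f_{1,t}-f_{0,t})w_t|,\qquad W_t\ge(1-\tau)\delta o_t\ge0.9\,\delta o_t.\tag{22}$$
Condition (6) for $U$ reads
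$$|D|+\delta\big[(1-\tau)\max U-(1+\tau)\min U\big]\le2\tau(1-\delta)\bar PU.$$
We substitute the three bounds
$$\max U\ge1+\sum_t\max w_t,\qquad\min U\le1+\sum_t\min w_t+e_2(o),$$
$$(1-\delta)\bar PU\le1-\delta-\delta\sum_tF_tw_t+\max|\rho|.$$
The second is Bonferroni's inequality for the numbers $-\min w_t\in[0,1]$, which are at most $o_t$. The third uses $\pi_tw_t=0$. We obtain
$$|D|+\sum_tW_t\le2\tau+\big(\delta(1+\tau)+\tfrac52\tau\big)e_2(o)\le2\tau+1.35\,\delta e_2(o).$$
By Step 1, $1.35\,\delta e_2(o)\le0.43\,\tau$. The square of the right side is therefore at most $4\tau^2+6\tau\delta e_2(o)$. Independence gives $\mathbb Ee_2(o)=e_2(b)$, and so
$$\mathbb E\Big(|D|+\sum_tW_t\Big)^2\le4\tau^2+0.6\,\delta^2e_2(b).\tag{23}$$

*Step 3: projection onto single sensors.* By (18) and independence, $\mathbb E[D\mid Z_t]=D_t$. The $D_t$ are orthogonal, so
$$0\le\mathbb E\Big(D-\sum_tD_t\Big)^2=\mathbb ED^2-\sum_t\mathbb ED_t^2.$$
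Since $W_t$ is a nonnegative function of $Z_t$, Jensen's inequality gives $\mathbb E[|D|W_t]\ge\mathbb E[|D_t|W_t]$. For $t\ne t'$, (22) gives $\mathbb E[W_tW_{t'}]\ge0.81\,\delta^2b_tb_{t'}$. Expanding the square in (23) and using these three inequalities, we get
$$\sum_t\mathbb E(|D_t|+W_t)^2\le4\tau^2+(0.6-1.62)\,\delta^2e_2(b)=4\tau^2-1.02\,\delta^2e_2(b).\tag{24}$$

*Step 4: the advantage.* By (10) and (22), $|Y_t|\le\kappa(|D_t|+W_t)$. The Cauchy–Schwarz inequality, (24) and (14) give
$$\mathbb E\Big|\sum_tY_t\Big|\le\kappa\sqrt{4\tau^2-1.02\,\delta^2e_2(b)}\le2\kappa\tau-\frac{1.02\,\kappa\delta^2}{4\tau}e_2(b)\le2\kappa\tau-2.55\,Te_2(b).$$
The last term of (20) is at most $2.5\,Te_2(b)$ by Step 1. Hence
$$A(Q)\le\kappa\tau-\frac T{40}\sum_{t<t'}b_tb_{t'}.$$
This proves $V(\epsilon)=\kappa\tau$. An optimal mapping has at most one nonzero $b_t$, and it has at least one because $\kappa\tau>0$. ∎

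## Appendix D: Proof of Theorem 3

Condition (16) states that $\tau\le\delta^2/100$ and $T\tau\le\kappa\delta^2/100$. Let $V^*=\max_tV_t(\epsilon)$, which is attained by Theorem 1. By (12),
$$V^*\ge\frac{\kappa\tau}{1+\tau/\delta}\ge0.99\,\kappa\tau>0.\tag{25}$$
It suffices to prove that $A(Q)<V^*$ for every protecting $Q$ with at least two sensors that are not silent.

Apply Appendix B with uniform $\pi_t$. Define the following functions of $Z_t$:
$$\Lambda_{g,t}=\max\{(P-P')w_t:P\in\mathcal P_{g,t},\ P'\in\mathcal P_{1-g,t}\}.$$
Let $\ell_{g,t}$ and $m_t$ be the largest values taken by $\Lambda_{g,t}$ and $o_t$, respectively. Put
$$a_t=\tfrac12(\ell_{0,t}+\ell_{1,t}),\qquad a=\sum_ta_t,\qquad M=\sum_tm_t.$$
By (A2), $\Lambda_{g,t}\ge\delta o_t+(1-\delta)(N_{g,t}-N_{1-g,t})w_t$. Taking expectations, and separately averaging over $g$, gives
$$\mathbb E\Lambda_{g,t}\ge\delta b_t,\qquad a_t\ge\delta m_t\ge\delta b_t.\tag{26}$$
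By (9),
$$-\kappa_t\big(\mu\ell_{0,t}+(1-\mu)\ell_{1,t}\big)\le Y_t\le\kappa_t\big(\mu\ell_{1,t}+(1-\mu)\ell_{0,t}\big).$$
Thus the mean-zero variable $Y_t$ lies in an interval of length at most $2\kappa a_t$. Together with (7), this gives
$$|Y_t|\le2\kappa a_t,\qquad\mathbb EY_t^2\le\kappa^2a_t^2,\qquad|Y_t|\le\kappa\sigma_t(w_t)\le\kappa o_t.\tag{27}$$
By (A1), any choices $P_t\in\mathcal P_{g,t}$ and $P_t'\in\mathcal P_{1-g,t}$ are the marginals of some $P\in\mathcal P_g$ and $P'\in\mathcal P_{1-g}$. Substituting (17) into $(1-\tau)PU\le(1+\tau)P'U$ shows that, for every outcome,
$$\sum_t(P_t-P_t')w_t\le2\tau+\tau\sum_t(P_t+P_t')w_t+2\max|\rho|.\tag{28}$$

*Step 1: preliminary bounds.* In (28), choose letters and marginals that attain every $\ell_{g,t}$, and then average over $g$. With (19) and (26), this gives
$$\delta M\le a\le2\tau(1+M)+M^2e^M.\tag{29}$$
For $y\in[0,1]$, the local mappings $yq_t+(1-y)r_t$ form a post-processing of $Q$, and they replace $w_t$ by $yw_t$. The inequality between the outer terms of (29) therefore holds with $M$ replaced by any number in $[0,M]$.

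At the number $3\tau/\delta\le0.03$, its left side is $3\tau$, while its right side is at most $(2.06+0.09e^{0.03})\tau<2.16\,\tau$. This number must therefore exceed $M$. We conclude that
$$M<3\tau/\delta\le0.03,\qquad a\le2.16\,\tau.\tag{30}$$

Relabel the sensors so that $a_1$ is the largest $a_t$. Put $B=\sum_{t\ge2}a_t$ and $b'=\sum_{t\ge2}b_t$. Then $0<\delta b'\le B$. Since $e_2(o)\le M\sum_{t\ge2}o_t$, (19) and (30) give
$$\max|\rho|\le\frac{3.1\,\tau}{\delta}\sum_{t\ge2}o_t.\tag{31}$$
By (20) and $T\tau\le\kappa\delta^2/100$,
$$2A(Q)\le\mathbb E\Big|\sum_tY_t\Big|+0.07\,\kappa\delta b'.\tag{32}$$

*Step 2: the case $B>\tau/2$.* We have $\sum_ta_t^2\le aa_1=a(a-B)\le(a-B/2)^2$. By (27), (30) and (32),
$$2A(Q)\le\kappa(a-B/2)+0.07\,\kappa B\le\kappa(2.16\,\tau-0.43B)<1.95\,\kappa\tau.$$
This is less than $2V^*$ by (25).

*Step 3: the case $B\le\tau/2$.* We first show that sensor 1 leaves part of its budget unused. Fix $g$, $P\in\mathcal P_{g,1}$ and $P'\in\mathcal P_{1-g,1}$. For each outcome, apply (28) with these first marginals, and with marginals attaining $\Lambda_{g,t}$ for $t\ge2$. Average over $Z_2,\dots,Z_s$, using (26) and (31). For every value of $Z_1$, we obtain
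$$\big[(1-\tau)P-(1+\tau)P'\big](1+w_1)\le-\Big(\delta-2\tau-\frac{6.2\,\tau}{\delta}\Big)b'\le-0.9\,\delta b'.\tag{33}$$
Let $\beta=0.45\,\delta b'/\tau\le0.225$, and define
$$\tilde q(z\mid x)=\frac{q_1(z\mid x)-\beta r_1(z)}{1-\beta}.$$
This is a channel because $1+w_1\ge0.97>\beta$. The signed measure in (33) has total mass $-2\tau$, and $2\tau\beta=0.9\,\delta b'$. Hence the columns of $\tilde q$ satisfy (5) throughout $\mathcal P_{0,1}\times\mathcal P_{1,1}$. Its advantage is therefore at most $V^*$, which means that
$$p:=\mathbb E|Y_1|\le2V^*(1-\beta).\tag{34}$$

It remains to show that the other sensors cannot make up this loss. Put $Y'=\sum_{t\ge2}Y_t$, $p'=\mathbb E|Y'|$ and $L=2\kappa\tau(1+3\tau/\delta)$. Inequality (33) implies $\sigma_1(w_1)\le2\tau(1+M)$. By (27) and (30),
$$|Y_1|\le L,\qquad|Y'|\le2\kappa B\le L/2,\qquad p'\le\min\{L/2,\kappa b'\}.$$
The convex function $y\mapsto\mathbb E|y+Y'|$ equals $p'$ at $0$ and equals $L$ at $\pm L$. On $[-L,L]$, it is therefore at most $p'+(1-p'/L)|y|$. Using independence and (34),
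$$\mathbb E|Y_1+Y'|\le p'+\Big(1-\frac{p'}L\Big)p\le2V^*+p'\Big(1-\frac{2V^*}L\Big)-V^*\beta.$$
By (25), $1-2V^*/L\le4\tau/\delta\le0.04\,\delta$ and $V^*\beta\ge0.44\,\kappa\delta b'$. Substituting into (32) gives
$$2A(Q)\le2V^*-(0.44-0.04-0.07)\,\kappa\delta b'<2V^*.$$
This completes the proof. ∎
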